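# Identifying State Dependence from Contagion in a Dynamic Logit Model with Feedback and Endogenous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a fixed-effects dynamic logit in which a time-varying latent index and past outcomes govern link formation, and in which the covariates and the index may respond to the agent's own past outcomes in an unknown way. Such feedback is known to defeat point identification in short logit panels. I show that contagion can restore it. If the outcome depends on the share of friends who chose it in the previous wave, and link shocks are independent across pairs and waves, chance variation in that share acts as an experiment. Suppose that support conditions hold and that an observed trait of friends distinguishes the latent types. Then an initial outcome and two waves of one bounded-degree network identify state dependence, the slopes, contagion, and the average effect of a one-wave intervention, even with a continuous index. With a known finite number of types and degrees of order $d$, fixed or diverging with $d=o(n)$, a moment estimator converges at the rate $\sqrt{d/n}$. For diverging $d$, this also uses a bound on the contagion coefficient. In finite-state designs with nondegenerate states and fixed effects, the rate is locally optimal for every fixed number of waves, and no estimator is consistent if the network is dense or contagion is absent.

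*Keywords:* Dynamic logit, feedback, state dependence, contagion, network formation.

*JEL Classification:* C14, C23, C25, D85.

## 1 Introduction

A student who starts smoking may change in other ways as well. She spends her money differently, comes to care less about risk, and drifts toward friends who smoke. Each change makes her more likely to smoke next year, and none of them is habit. A researcher who wants to measure habit must separate it from these responses, from the influence of the new friends, and from the predispositions that led her to start.

Gueyap Kounga (2026) takes a first step. In his dynamic logit, a fixed effect and a time-varying latent index enter the outcome, and the index and past outcomes enter a nonparametric link rule. Matching students in a dense network identifies state dependence from an initial outcome and three waves, provided that the latent term moves by a common amount within network types and then stays put. His model excludes feedback from outcomes to the covariates and the index, which he lists as an open problem. It also excludes contagion, which he notes would contaminate the estimate. The first exclusion looks hard to remove. With unrestricted feedback, a fixed-effects logit is not point identified at any panel length, even when every regressor is observed (Bonhomme, Dano, and Graham, 2023).

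This paper removes both exclusions and shows that contagion solves the feedback problem. There are three results.

1. **Identification** (Theorem 1). With contagion and bounded degrees, an initial outcome and two waves identify all coefficients and the average effect of smoking in one wave on smoking in the next. The latent index may be continuous, and no stable period is needed for it or for the covariates. The conditions are that feedback leave the support of the index unchanged, that the covariates can move in every direction, and that an observed trait of friends distinguish the latent types.
2. **Estimation** (Theorem 2). If there is also a known finite number of types, a moment estimator has error of order $\sqrt{d/n}$, where $d$ is the order of the degrees. This holds for fixed $d$. Under a bound on the contagion coefficient, it holds for every $d\to\infty$ with $d=o(n)$.
3. **Impossibility** (Theorem 3). In finite-state designs with nondegenerate states and fixed effects, no estimator of any coefficient has a better locally uniform rate. This is so for any fixed number of waves, and even if the latent index is observed. Without contagion, the coefficients are not identified.

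In designs that satisfy all these conditions, state dependence can therefore be estimated consistently if and only if contagion is present and $d/n\to0$.

The argument compares two students with the same latent type and the same past. By chance, one has more smoking friends. With contagion she is more likely to smoke now. But what she *would* do next wave if she were made to smoke now is unrelated to her luck, whatever the feedback. In a logit, that counterfactual probability is the mean of a transformation of the data that involves the coefficients but not the fixed effect. The true coefficients are those that make the transformation unrelated to the luck. Because luck in a share of $d$ friends has variance of order $1/d$, the effective sample size is $n/d$.

Four restrictions sustain this argument. Errors are logistic. Link shocks are independent across pairs and waves, and the fixed effect is not an argument of the link rule. These three are inherited from Gueyap Kounga (2026). The fourth is that realized friendships affect a student's later covariates and index only through her own outcome. Since my positive results need contagion, they do not contain his.

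Section 2 discusses related work and Section 3 sets out the model. Sections 4 and 5 treat identification and estimation, Section 6 gives the upper and lower bounds, and Section 7 concludes. Longer proofs are in Appendix A.

## 2 Literature Review

The first related literature concerns dynamic logits with strictly exogenous covariates (Honoré and Kyriazidou, 2000; Honoré and Weidner, 2025). The algebra behind Lemma 1 is that of the transformations of Kitazawa (2022) and the transition functions of Dano (2023), and Aguirregabiria and Carro (2024) identify average effects of the lagged outcome. Using sign patterns of covariate changes as instruments is an idea of Honoré and Weidner (2025). What is new here is the pairing of the transformation with an instrument generated by link formation, which gives identifying moments under feedback.

The second literature concerns feedback and is surveyed by Bonhomme (2025). Bonhomme, Dano, and Graham (2023, 2025) show that the logit admits no informative moment that is robust to unrestricted feedback. Shin (2025) studies Markov feedback, and Botosaru, Loh, and Muris (2026) compute identified sets. The first step in the proof of Theorem 3 adapts the argument of Bonhomme, Dano, and Graham (2023). The closest positive result is that of Honoré and Lewbel (2002), who allow predetermined regressors given a special regressor whose support covers the rest of the index. They do not need logistic errors. The friends' share plays a similar role here, but it lies in $[0,1]$, its variance may vanish, and it is exogenous only given a latent variable. The idea that past exogenous variation reveals state dependence goes back to Chamberlain (1985).

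The third literature concerns networks. Shalizi and Thomas (2011) show that latent homophily and contagion are confounded in general. Auerbach (2022) controls for latent types in dense networks, and Egami and Tchetgen Tchetgen (2024) use other agents' variables as proxies for them. Chance variation in peer composition is used by Hoxby (2000), and centering an exposure at its expectation by Borusyak and Hull (2023). The rate $\sqrt{d/n}$ is known for peer coefficients in linear models (Lee, 2004; Hayes and Levin, 2024). Under feedback, it governs state dependence and the slopes as well.

## 3 Model

There are $n$ agents, an observed initial outcome $y_{i0}\in\{0,1\}$, and waves $t=1,\dots,T$, with $T\ge2$ fixed. The *state* of agent $i$ is $\omega_{it}=(X_{it},Z_{it},w_{it})$. It consists of observed covariates $X_{it}\in\mathbb R^k$, an observed binary trait $Z_{it}$, and a latent index $w_{it}\in[0,1]$. The trait may be a function of the covariates, or a fixed attribute such as smoking at home. Her *class* is $c_{it}=(w_{it},y_{i,t-1})$.

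At each wave, undirected links form first:

$$D_{ijt}=\mathbf 1\{(d/n)f_t(c_{it},c_{jt})\ge\eta_{ijt}\},\qquad i\ne j, \tag{1}$$

where $1\le d=d_n\le n$. Let $N_{it}=\sum_jD_{ijt}$, $N^1_{it}=\sum_jD_{ijt}y_{j,t-1}$, and $S_{it}=N^1_{it}/\max(1,N_{it})$. Outcomes then follow

$$y_{it}=\mathbf 1\{u_{it}+\mu_i\ge\varepsilon_{it}\},\qquad u_{it}=X_{it}'\beta+\alpha y_{i,t-1}+\gamma S_{it}+\lambda_t(w_{it}). \tag{2}$$

The parameter of interest is $\theta=(\beta',\alpha,\gamma)'$. The functions $f_t$ and $\lambda_t$ are unknown and may change across waves. Write $\bar u_{it}=u_{it}-\gamma S_{it}$.

To describe feedback, give each agent a potential state $\omega_{it}(y_1,\dots,y_{t-1})$ for every history of her own outcomes. The realized state is the one at her realized history. Her primitives $\chi_i$ consist of $y_{i0}$, the fixed effect $\mu_i$, and all her potential states.

**Assumption 1 (Sampling).**

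(i) The $\chi_i$ are i.i.d., with a law that does not depend on $n$. The covariates are bounded, and $y_{i0}$ takes both values.

(ii) The $\varepsilon_{it}$ are standard logistic and the $\eta_{ijt}=\eta_{jit}$ are standard uniform. These shocks are mutually independent and independent of the primitives.

(iii) Each $\lambda_t$ is continuous. Each $f_t$ is continuous and symmetric, with values in $(0,1]$.

The dependence among the components of $\chi_i$ is unrestricted. The index may have idiosyncratic innovations, and its response to smoking may vary with the fixed effect. Setting $\gamma=0$ and $d=n$, and removing feedback, gives the equations of Gueyap Kounga (2026). A *structure* is a value of $\theta$, the functions $(f_t,\lambda_t)$, and a law for $\chi_i$.

## 4 Identification

### 4.1 A Counterfactual Identity

Let $F$ be the logistic distribution function, $F_1=F$, and $F_0=1-F$. Let $y_{i2}(y)$ be the second outcome of agent $i$ when her first is set to $y$, with all primitives and shocks held fixed. Her state and her links respond to this intervention. The policy effect is $\tau_n=\mathbb E[y_{i2}(1)-y_{i2}(0)]$. Define

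$$H_i=\exp\{(y_{i1}-y_{i2})(u_{i2}-u_{i1})\},$$

which does not involve $\mu_i$.

**Lemma 1 (Counterfactual identity).** *Under Assumption 1, let $\mathcal H_i$ be generated by all primitives and all shocks except $(\varepsilon_{i1},\varepsilon_{i2})$. For $y\in\{0,1\}$,*

$$\mathbb E[\mathbf 1\{y_{i1}=y\}H_i\mid\mathcal H_i]=\mathbb P(y_{i2}(y)=y\mid\mathcal H_i).$$

*In particular, $\tau_n=\mathbb E[H_i]-1$.*

*Proof.* Since $F_1(v)=e^vF_0(v)$, for all real $v_1,v_2$,

$$F_y(v_1)F_{1-y}(v_2)\,e^{(2y-1)(v_2-v_1)}=F_{1-y}(v_1)F_y(v_2). \tag{3}$$

The other agents' first outcomes do not depend on $\varepsilon_{i1}$. Hence $v_1=u_{i1}+\mu_i$ and the counterfactual index $v_2=u_{i2}(y)+\mu_i$ are $\mathcal H_i$-measurable. By (3), the conditional expectation is $F_y(v_1)F_y(v_2)+F_{1-y}(v_1)F_y(v_2)=F_y(v_2)$. Summing over $y$ gives the last claim. ∎

### 4.2 The Large-Network Limit

Let $M^{yz}_{it}$ count the friends $j$ of agent $i$ with $y_{j,t-1}=y$ and $Z_{jt}=z$, and let $M_{it}$ collect the four counts. The *limit model* describes a single agent, so I drop the subscript $i$. It is defined wave by wave from

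$$\nu_t^{yz}(c)=\mathbb E\big[f_t(c,c_t)\mathbf 1\{y_{t-1}=y,\ Z_t=z\}\big].$$

- For fixed $d$, the counts $M_t^{yz}$ are independent Poisson variables with means $d\nu_t^{yz}(c_t)$, given the primitives and the past.
- For $d\to\infty$, the share $S_t$ equals $m_t(c_t)$, where $m_t=(\nu_t^{10}+\nu_t^{11})/|\nu_t|$ and $|\nu_t|=\sum_{y,z}\nu^{yz}_t$.

The symbol $m_t$ always refers to the second model. In the model that corresponds to the degree sequence at hand, let $\pi_t=\nu_t^{11}/(\nu_t^{10}+\nu_t^{11})$ be the frequency of the trait among an agent's smoking friends.

**Assumption 2 (Support).**

(i) The support $\mathcal W$ of $(w_1,w_2(y))$ given $y_0$ is the same for all four values of $(y_0,y)$.

(ii) For each $y$, almost surely given $y_0=y$ and $(w_1,w_2(y))$, the change $X_2(y)-X_1$ falls in each open orthant of $\mathbb R^k$ with positive probability.

Part (i) lets smoking change the probabilities of the latent values in any way, as long as it does not change which values are possible. Some condition of this kind is needed: if smokers and nonsmokers had disjoint sets of latent values, $\lambda_t$ could absorb $\alpha$.

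**Assumption 3 (Separation).** For $t=1,2$ and each $y$, the map $w\mapsto\pi_t(w,y)$ is injective on the support of $w_t$.

For example, more risk-tolerant students have a larger proportion of smoking friends who come from smoking homes. With finitely many types, the assumption only excludes ties.

### 4.3 Identification of the Coefficients and the Policy Effect

Let $R_i=(y_{i0},X_{i1},M_{i1},y_{i1},X_{i2},M_{i2},y_{i2})$ be the observed record of agent $i$.

**Theorem 1 (Identification at bounded degree).** *Let $d$ be fixed and suppose Assumptions 1–3 hold. The sample mean of every bounded measurable function of $R_i$ converges in probability to its mean in the limit model, and $\tau_n$ has a limit $\tau$. If $\gamma\ne0$, every structure that satisfies Assumptions 1–3 and has the same limit law of $R$ has the same $(\beta,\alpha,\gamma,\tau)$.*

The proof is in Appendix A.2. No agent's type can be learned from a bounded number of friends. The proof instead recovers the joint distribution of types and outcomes at each value of the friends' share, and then applies (3).

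Because links depend on past outcomes, the network labels the types of smokers and of nonsmokers in different coordinates. The proof never matches these labels. It obtains $\alpha$ by comparing the range of the index across the two groups.

## 5 Estimation

Suppose now that $w_1$ and $w_2(y)$ each take $K$ values, with $K$ known. The estimator uses the first two waves.

### 5.1 Estimating Class Membership

Fix an interval $J\subseteq[0,1]$, and define

$$I_{it}=\mathbf 1\{N^1_{it}\ge2K,\ S_{it}\in J\},\qquad U_{it}^{(r)}=I_{it}\binom{M^{11}_{it}}{r}\Big/\binom{N^1_{it}}{r},\quad r=0,\dots,2K-1,$$

with $U_{it}^{(r)}=0$ when $I_{it}=0$. For Poisson counts, $U_{it}^{(r)}$ has mean $I_{it}\pi_t(c_{it})^r$ given the class and $(N_{it},N_{it}^1)$.

For each $t$ and $y$, the averages $n^{-1}\sum_i\mathbf 1\{y_{i,t-1}=y\}U^{(r)}_{it}$ therefore estimate the moments of a measure with $K$ atoms, located at the values $\pi_t(w,y)$. The atoms are the roots of the monic polynomial of degree $K$ that is orthogonal to all polynomials of lower degree (see Lindsay, 1989). Its coefficients solve a nonsingular linear system and its roots are simple, so the atoms are locally a smooth function of the moments. Estimate them in this way, and use their order to label the classes with lag $y$.

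For such a class $c$, let $\sum_{r<K}\hat\ell_{tcr}x^r$ be the polynomial that equals one at its estimated atom and zero at the others. The weight of agent $i$ on class $c$ is

$$L_{itc}=\mathbf 1\{y_{i,t-1}=y\}\sum_{r<K}\hat\ell_{tcr}U^{(r)}_{it}.$$

These weights are noisy but nearly unbiased, which is what matters when degrees are small. If the average first-wave degree exceeds $\log^2n$, use *rounded* weights instead: put weight one on the class with lag $y_{i,t-1}$ whose estimated atom is nearest to $U_{it}^{(1)}$.

### 5.2 Feasible Estimator

A *cell* is a pair of classes $A=(c_1,c_2)=((w_1,y_0),(w_2,y))$ with $(w_1,w_2)\in\mathcal W$. Estimate the set of cells by the pairs with $n^{-1}\sum_iL_{i1c_1}L_{i2c_2}>1/\log n$. Each cell has an intercept, with true value

$$h_A^0=\alpha(y-y_0)+\lambda_2(w_2)-\lambda_1(w_1).$$

Let $\bar h_{y_0y}$ be the unweighted mean of $h_A$ over the cells with lags $(y_0,y)$. It does not depend on how types are labeled. By Assumption 2(i),

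$$\bar h^0_{11}=\bar h^0_{00},\qquad\alpha=\bar h^0_{01}-\bar h^0_{00}.$$

Let $\Theta$ be the set of $\vartheta=(b,g,h)$ with $\bar h_{11}=\bar h_{00}$, $|g|\le\bar\gamma$, and $\|(b,h)\|\le\bar B$, for chosen constants $\bar\gamma$ and $\bar B$. The true value is $\vartheta_0=(\beta,\gamma,h^0)$. Write $\Delta X_i=X_{i2}-X_{i1}$ and

$$H_{iA}(\vartheta)=\exp\big\{(y_{i1}-y_{i2})[\Delta X_i'b+g(S_{i2}-S_{i1})+h_A]\big\},\qquad\hat m_c=\frac{\sum_iL_{i1c}S_{i1}}{\sum_iL_{i1c}}.$$

Partition $\mathbb R^k$ into its $2^k$ orthants $O$, counting zero as positive. The vector $\Phi_n$ has one moment for each cell and orthant:

$$\Phi_{n,AO}(\vartheta)=\frac dn\sum_i(S_{i1}-\hat m_{c_1})\,L_{i1c_1}L_{i2c_2}\,\mathbf 1\{\Delta X_i\in O\}\,H_{iA}(\vartheta). \tag{4}$$

The estimator $\hat\vartheta$ minimizes $\|\Phi_n\|$ over $\Theta$, and $\hat\theta$ is $(b',\bar h_{01}-\bar h_{00},g)'$ evaluated at $\hat\vartheta$. If any step is undefined, set $\hat\theta=0$. The factor $d$ does not affect the minimizer and need not be known.

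## 6 Asymptotic Properties

### 6.1 Rate of Convergence and Asymptotic Normality

Define

$$\kappa=\frac1{|\mathcal W|}\sum_{(w_1,w_2)\in\mathcal W}\Big[\{m_2(w_2,1)-m_2(w_2,0)\}-\{m_1(w_1,1)-m_1(w_1,0)\}\Big].$$

This is the change between waves in the average effect of an agent's own smoking on her share of smoking friends.

**Assumption 4 (Finite-type design).**

(i) Each of $w_1$ and $w_2(y)$ takes a known number $K$ of values.

(ii) $\vartheta_0$ lies in the relative interior of $\Theta$.

(iii) Either $d$ is fixed and $J$ has positive length at most $1/\bar\gamma$, or $d\to\infty$, $J=[0,1]$, and $\bar\gamma|\kappa|\le2$.

For fixed $d$, part (iii) is only a tuning choice. For diverging $d$, it limits the contagion coefficient to $2/|\kappa|$. That limit always exceeds one, and it is infinite when links do not depend on past outcomes.

**Theorem 2 (Estimation).** *Suppose Assumptions 1–4 hold, $\gamma\neq0$, and $d/n\to0$.*

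*(a) $\hat\theta-\theta=O_p(\sqrt{d/n})$.*

*(b) If also $d/\log^2n\to\infty$, then, in linear coordinates on $\Theta$,*

$$\sqrt{n/d}\,(\hat\vartheta-\vartheta_0)\ \Rightarrow\ \mathcal N\big(0,\ (\Gamma'\Gamma)^{-1}\Gamma'V\Gamma(\Gamma'\Gamma)^{-1}\big).$$

*The matrix $\Gamma$ has full column rank and is the probability limit of the Jacobian of $\Phi_n$ at $\hat\vartheta$. The matrix $V$ is the probability limit of*

$$\hat V=\frac dn\sum_i(S_{i1}-\hat m_{c_{i1}})^2\,\tilde\psi_i\tilde\psi_i',$$

*where $\tilde\psi_i$ is the vector of the terms $\mathbf 1\{(c_{i1},c_{i2})=A,\ \Delta X_i\in O\}H_{iA}(\hat\vartheta)$ less its sample mean in class $c_{i1}$, all computed with the estimated classes.*

The standard errors in part (b) are those that would be computed for independent agents, and $d$ cancels from them.

### 6.2 The Limits of Estimation

For the lower bound, describe the law of the primitives by the distribution of $(y_0,\omega_1,\mu)$ and by the transition probabilities of $\omega_t$ given $\mu$ and the agent's earlier states and outcomes. These determine the law of the data. Any such probabilities arise from some law of $\chi$, obtained by drawing potential states along the tree of outcome histories.

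**Assumption 5 (Nondegenerate finite-state design).**

(i) States take finitely many values. The conditional supports of $(y_0,\omega_1)$ given $\mu$, and of $\omega_t$ given $\mu$ and the history, do not depend on $\mu$.

(ii) The law of $\mu$ has at least three support points.

(iii) For $t\ge2$ and every possible history, $\bar u_t+\gamma m_t(c_t)$ takes at least two values.

Parts (i) and (iii), and Assumption 2, hold for example if $X_t\in\{0,1\}^k$, $\beta\ne0$, and every combination of initial outcome, covariates, trait, and type is always possible.

**Theorem 3 (Lower bound).** *Fix $T\ge2$ and a structure that satisfies Assumptions 1 and 5. For every $\theta'$ in a neighborhood of $\theta$, there is a structure with coefficients $\theta'$, and with the same $f_t$, $\lambda_t$, and supports of histories, that has the following properties. Let $\mathbb P_{\theta'}$ be its law for all outcomes, networks, and states, including the latent indices.*

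*(a) There is a constant $C$ such that, for all $n\ge2$ and $1\le d\le n$, both Kullback–Leibler divergences between $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are at most $C(n/d)\|\theta'-\theta\|^2$.*

*(b) There is an $\epsilon>0$ such that every estimator of any one coefficient errs by at least $\epsilon\sqrt{d/n}$ with probability at least $1/4$, under $\mathbb P_\theta$ or under some $\mathbb P_{\theta'}$ with $\|\theta'-\theta\|=2\epsilon\sqrt{d/n}$.*

*(c) If $\gamma=\gamma'=0$, then $\mathbb P_{\theta'}=\mathbb P_\theta$.*

**Corollary 1 (Sharp characterization).** *Suppose Assumptions 1–5 hold, and consider the structures of Theorem 3 on a small enough neighborhood of $\theta$. An estimator of $\alpha$ that is consistent under all of them exists if and only if $\gamma\neq0$ and $d/n\to0$. In that case the rate $\sqrt{d/n}$ is attained uniformly over $\|\theta'-\theta\|=O(\sqrt{d/n})$ and cannot be improved. The same holds for each slope.*

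Two waves thus attain the best rate available from any fixed number of waves, and observing the latent index would not improve it.

## 7 Conclusion

Under the conditions above, contagion turns the randomness of friendships into an experiment that separates habit from fixed effects, latent homophily, and feedback. The experiment weakens as degrees grow. In a dense network, where latent types are easiest to recover, it is too weak for consistent estimation.

Several questions remain. For continuous types I prove identification at bounded degree but give no estimator. The normal limit covers only degrees of larger order than $\log^2n$, it is not uniform as $\gamma\to0$, and finite-sample performance is not studied. Persistent link shocks and capped nominations fall outside Assumption 1.

## A Appendix

Throughout, $C$ denotes a constant that does not depend on $n$ or $d$. The $\sigma$-field $\mathcal G_t$ is generated by all primitives and all shocks dated before $t$. Given $\mathcal G_t$, the links of wave $t$ are independent.

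### A.1 Preliminary Lemmas

Let $\nu^{yz}_{tn}(c)=n^{-1}\sum_jf_t(c,c_{jt})\mathbf 1\{y_{j,t-1}=y,Z_{jt}=z\}$. I use two standard facts.

**(P)** A sum of independent Bernoulli$(p_j)$ variables is within total variation $\sum_jp_j^2$ of the Poisson law with the same mean (Le Cam's inequality). So, given $\mathcal G_t$, the law of $M_{it}$ is within $Cd^2/n$ of that of independent Poisson counts with means $d\nu_{tn}(c_{it})$.

**(S)** Let $\bar N=\mathbb E[N_{it}\mid\mathcal G_t]$ and $\tilde m_{it}=\mathbb E[N^1_{it}\mid\mathcal G_t]/\bar N$. Since $f_t$ is bounded below, $\bar N\asymp d$, and $N_{it}\ge\bar N/2$ except with probability $e^{-d/C}$. The centered sum $N^1_{it}-\tilde m_{it}N_{it}$ has fourth moment at most $Cd^2$. Hence $\mathbb E[(S_{it}-\tilde m_{it})^4\mid\mathcal G_t]\le C/d^2$. Moreover,

$$S_{it}-\tilde m_{it}=\frac{N^1_{it}-\tilde m_{it}N_{it}}{\bar N}+(S_{it}-\tilde m_{it})\Big(1-\frac{N_{it}}{\bar N}\Big),$$

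and the last term is $O(1/d)$ in conditional $L^2$.

**Lemma 2 (Shared links).** *If $Y_i$ depends only on $\mathcal G_t$, $\varepsilon_{it}$, and the wave-$t$ links of agent $i$, then $\operatorname{Var}(\sum_iY_i\mid\mathcal G_t)\le2\sum_i\operatorname{Var}(Y_i\mid\mathcal G_t)$.*

*Proof.* Condition on $\mathcal G_t$ and let $a_{ij}=\operatorname{Var}(\mathbb E[Y_i\mid D_{ijt}])$. Since $Y_i$ and $Y_j$ are independent given $D_{ijt}$, their covariance is at most $(a_{ij}+a_{ji})/2$. Since the links are independent, $\sum_ja_{ij}\le\operatorname{Var}(Y_i)$. ∎

**Lemma 3 (Limit models).** *Suppose Assumption 1 holds.*

*(a) For fixed $d$, the sample mean of any bounded measurable function of $(\chi_i,M_{i1},y_{i1},M_{i2},y_{i2})$ converges in probability to its mean in the limit model. Also $\nu_{tn}\to_p\nu_t$ uniformly, for $t=1,2$.*

*(b) Suppose the index takes finitely many values through wave $t$. Let $y^\circ_{it}$ be the outcomes of the diverging-degree limit model built from $(\chi_i,\varepsilon_i)$. Let $Q_t$ be the fraction of agents whose outcomes through $t$ differ from these. For all $1\le d\le n$,*

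$$\mathbb E[(S_{it}-m_t(c_{it}))^2]+\mathbb E[Q_t^2]\le C/d.$$

*In particular, $\nu_{tn}\to_p\nu_t$ if $d\to\infty$.*

*Proof.* (a) The law of large numbers and the uniform continuity of $f_1$ give $\nu_{1n}\to_p\nu_1$ uniformly. For a function of $(\chi_i,M_{i1},y_{i1})$, Lemma 2 replaces each term by its mean given $\mathcal G_1$. By (P), that mean converges uniformly to the corresponding function of $\chi_i$ in the limit model. The claim follows for such functions, and it implies $\nu_{2n}\to_p\nu_2$ uniformly. Repeating the argument given $\mathcal G_2$ reduces a general function to this case.

(b) The limit paths are i.i.d., so $\|\tilde m_{it}-m_t(c_{it})\|_2\le C(\|Q_{t-1}\|_2+n^{-1/2})$. By (S) and $d\le n$,

$$\|S_{it}-m_t(c_{it})\|_2\le C(\|Q_{t-1}\|_2+d^{-1/2}).$$

Given $\mathcal G_t$ and $D_t$, agents whose two paths agree through $t-1$ disagree at $t$ independently, with probabilities at most $|\gamma||S_{it}-m_t(c_{it})|$. Thus $\|Q_t\|_2\le C(\|Q_{t-1}\|_2+d^{-1/2})$. Since $Q_0=0$, induction completes the proof. ∎

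The next lemma handles sums that involve both waves. Fix a second-wave class $c=(w,y)$. Let $P_c(ds)=\mathbb P(S_{i2}\in ds,\ I_{i2}=1\mid\mathcal G_2)$, which is the same for all members $i$ of the class, and set $P_c=0$ if there are none.

**Lemma 4 (Two-wave sums).** *Let $e_i$ depend only on $\mathcal G_1$ and the first-wave links of agent $i$, with $\mathbb Ee_i^2\le C$. Let $\psi_i=\mathbf 1\{c_{i2}=c\}I_{i2}\Psi(\chi_i,y_{i2},S_{i1},S_{i2})$, where $\Psi$ and its derivative in the last argument are bounded. Define*

$$T_i(s)=\mathbf 1\{c_{i2}=c\}\sum_{y'}F_{y'}(\bar u_{i2}+\gamma s+\mu_i)\Psi(\chi_i,y',S_{i1},s),$$

$$W(s)=n^{-1/2}\sum_i\big\{e_iT_i(s)-\mathbb E[e_iT_i(s)\mid\mathcal G_1]\big\}.$$

*Then $\mathbb E\int_0^1\{W(s)^2+W'(s)^2\}\,ds\le C$, and*

$$\mathbb E\Big|\sum_ie_i\psi_i-\sum_i\int\mathbb E[e_iT_i(s)\mid\mathcal G_1]\,P_c(ds)\Big|\le C\sqrt n.$$

*Proof.* The first bound is Lemma 2 at $t=1$, applied to $W(s)$ and $W'(s)$. For the second, note that $\mathbb E[\psi_i\mid\mathcal G_2]=\int T_i\,dP_c$. The difference to be bounded is therefore

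$$\sum_ie_i(\psi_i-\mathbb E[\psi_i\mid\mathcal G_2])+\sqrt n\int W\,dP_c.$$

Apply Lemma 2 at $t=2$ to the first term, and $\sup|W|\le\int_0^1(|W|+|W'|)$ to the second. ∎

### A.2 Proof of Theorem 1

Convergence of sample means is Lemma 3(a). Since $H_i$ is bounded, Lemma 1 gives $\tau_n\to\tau=\mathbb E[H]-1$, with the mean taken in the limit model. Now take two structures with the same law of $R$, and mark the second with tildes.

*Step 1: The types.* Let $\xi_t=d\nu_t(c_t)$. Given $y_{t-1}=y$, the factorial moments of $M_t$ are the moments of the bounded vector $\xi_t$. The two structures therefore give $\xi_t$ the same conditional law, with a compact support $\Xi_{ty}$. By Assumption 3, the function $\pi(\xi)=\xi^{11}/(\xi^{10}+\xi^{11})$ is injective on $\Xi_{ty}$. In each structure, $w_t$ is a continuous function of $(\xi_t,y_{t-1})$. Hence $\bar u_1$ and $\bar u_2$ are functions of

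$$\zeta=(y_0,X_1,\xi_1,y_1,X_2,\xi_2).$$

*Step 2: Outcomes at given types and shares.* Let $\zeta(y)$ be the value of $\zeta$ when $y_1=y$, which is a function of $\chi$. Let $\Lambda$ be the sum over $y$ of the laws of $(\zeta(y),\mu)$. Define measures on $\zeta$ by

$$\Lambda^{y'}_{s_1s_2}(d\zeta)=\int_\mu F_{y_1}(\bar u_1+\gamma s_1+\mu)\,F_{y'}(\bar u_2+\gamma s_2+\mu)\,\Lambda(d\zeta,d\mu).$$

All of them have the same null sets as the $\zeta$-marginal of $\Lambda$.

Let $\mathbf j_1,\mathbf j_2$ be nonzero count vectors with smoking shares $s_1,s_2$. Let $E$ be an event that fixes $(y_0,y_1)$ and restricts $(X_1,X_2)$. In multi-index notation,

$$\mathbb P(E,\ M_1=\mathbf j_1,\ M_2=\mathbf j_2,\ y_2=y')=\int_E\ \prod_{t=1}^2\frac{e^{-|\xi_t|}\xi_t^{\mathbf j_t}}{\mathbf j_t!}\ d\Lambda^{y'}_{s_1s_2}. \tag{5}$$

Fix a rational $s=p/q\in(0,1)$. Count vectors with share $s$ are closed under addition, so their monomials span an algebra. It contains the positive function $(\xi^{00}+\xi^{01})^{q-p}(\xi^{10}+\xi^{11})^p$ and the product of that function with $\pi(\xi)$. The algebra therefore vanishes nowhere on $\Xi_{ty}$ and separates its points. By the Stone–Weierstrass theorem it is dense in $C(\Xi_{ty})$.

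Applying this in both waves, (5) determines $\Lambda^{y'}_{s_1s_2}$ for rational $s_1,s_2\in(0,1)$, and then on $[0,1]^2$ by continuity. The two structures share these measures.

*Step 3: Contagion and the change in the index.* Restrict to $y_1=y$, put $\sigma=2y-1$ and $\Delta=\bar u_2-\bar u_1$, and take $s_2=0$. By (3), the measure

$$\Lambda^y_{s0}+e^{\sigma(\Delta-\gamma s)}\Lambda^{1-y}_{s0}$$

does not depend on $s$. The same holds with $(\tilde\Delta,\tilde\gamma)$ in the exponent. The density of $\Lambda^{1-y}_{s0}$ with respect to the $\zeta$-marginal of $\Lambda$ is

$$\varphi_\zeta(s)=\int F_y(\bar u_1+\gamma s+\mu)\,F_{1-y}(\bar u_2+\mu)\,\Lambda(d\mu\mid\zeta).$$

Subtracting the two identities shows that, for almost every $\zeta$,

$$\varphi_\zeta(s)\big\{e^{\sigma(\Delta-\gamma s)}-e^{\sigma(\tilde\Delta-\tilde\gamma s)}\big\} \tag{6}$$

is constant over rational $s\in(0,1)$. The function $\varphi_\zeta$ is real analytic, because $F$ is analytic and bounded on a horizontal strip. So (6) is constant on $\mathbb R$.

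Since $\gamma\ne0$, $\varphi_\zeta$ is strictly monotone. The measure $\Lambda^{1-y}_{s0}$ thus varies with $s$, which forces $\tilde\gamma\ne0$. Let $\sigma\gamma s\to+\infty$. Then $\varphi_\zeta$ has a finite positive limit, the first exponential tends to zero, and the second tends to zero or to infinity. The constant value of (6) can only be zero. The two exponentials therefore coincide, so $\tilde\gamma=\gamma$ and $\tilde\Delta=\Delta$ almost everywhere.

*Step 4: The remaining parameters.* Since $\tilde\Delta=\Delta$, the variable $(X_2-X_1)'(\beta-\tilde\beta)$ is a function of the two classes. If $\tilde\beta\ne\beta$, Assumption 2(ii) makes it take both signs given the classes, on $\{y_0=y_1\}$. Hence $\tilde\beta=\beta$.

It follows that $\alpha(y_1-y_0)+\lambda_2(w_2)-\lambda_1(w_1)$ is the same function of $\zeta$ in both structures. By Assumption 2(i) and continuity, its essential supremum on $\{y_0=0,y_1=1\}$ exceeds its essential supremum on $\{y_0=y_1=0\}$ by exactly $\alpha$. Hence $\tilde\alpha=\alpha$.

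Finally, $H=\exp\{(y_1-y_2)(\Delta+\gamma(S_2-S_1))\}$. Its mean is obtained by inserting it in the integral in (5) and summing over all outcomes and counts. Every ingredient is common to the two structures, so $\tilde\tau=\tau$. ∎

### A.3 Proof of Theorem 2

The average degree divided by $d$ has a positive probability limit. It therefore suffices to treat the unrounded weights when $d=O(\log^2n)$ and the rounded weights when $\log^2n=O(d)$. With rounded weights, read $I_{it}$ as one in the oracle quantities below.

Bounds conditional on $\mathcal G_t$ are asserted on the $\mathcal G_t$-measurable event that $\nu_{tn}$ is within a small fixed distance of $\nu_t$. By Lemma 3, its probability tends to one.

*Step 1: The oracle moments.* Let $m_c^*=\mathbb E[S_{i1}\mid\mathcal G_1,I_{i1}=1]$ for a member of class $c$, and put

$$e_i=\sqrt d\,(S_{i1}-m^*_{c_{i1}})I_{i1}.$$

Then $\mathbb E[e_i\mid\mathcal G_1]=0$ and $\mathbb E[e_i^4\mid\mathcal G_1]\le C$. For fixed $d$ the bound is trivial. For $d\to\infty$ it follows from (S), since $I_{i1}=0$ has probability at most $Ce^{-d/C}$. In that case, (S) and $d/n\to0$ also give, for members of class $c$,

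$$\mathbb E[e_i^2\mid\mathcal G_1]\to_p\rho_c:=m_1(c)\{1-m_1(c)\}/|\nu_1(c)|>0.$$

Fix a cell $A=(c_1,c_2)$ with $c_2=(w,y)$ and an orthant $O$, and put $\sigma=2y-1$. The oracle moment is

$$\Phi^\circ_{n,AO}(\vartheta)=\frac{\sqrt d}n\sum_ie_i\psi_i(\vartheta),\qquad\psi_i(\vartheta)=\mathbf 1\{(c_{i1},c_{i2})=A,\ \Delta X_i\in O\}I_{i2}H_{iA}(\vartheta).$$

By (3), integrating $\varepsilon_{i1}$ out of the function $T_i(s_2)$ of Lemma 4 gives $G_i(S_{i1},s_2;\vartheta)$, where

$$G_i(s_1,s_2;\vartheta)=\mathbf 1_i\,F_y(\bar u_{i2}(y)+\gamma s_2+\mu_i)\,\{p+(1-p)e^\delta\}. \tag{7}$$

Here $\mathbf 1_i=\mathbf 1\{c_{i1}=c_1,\ w_{i2}(y)=w,\ \Delta X_i(y)\in O\}$ depends only on $\chi_i$, and

$$p=F_y(\bar u_{i1}+\gamma s_1+\mu_i),\qquad\delta=\sigma\big[\Delta X_i(y)'(b-\beta)+(g-\gamma)(s_2-s_1)+h_A-h_A^0\big].$$

Define

$$\bar\Phi_{n,AO}(\vartheta)=\frac{\sqrt d}n\sum_i\int\mathbb E[e_iG_i(S_{i1},s;\vartheta)\mid\mathcal G_1]\,P_{c_2}(ds).$$

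By Lemma 4, $\Phi_n^\circ-\bar\Phi_n$ and each of its derivatives in $\vartheta$ have expected norm at most $C\sqrt{d/n}$, uniformly on a ball that contains $\Theta$. Sobolev's inequality bounds a supremum by the integrals of finitely many derivatives. So $\Phi_n^\circ-\bar\Phi_n$ and its Jacobian are $O_p(\sqrt{d/n})$ uniformly on $\Theta$.

At $\vartheta_0$ we have $\delta=0$, so $G_i$ does not depend on $s_1$ and $\bar\Phi_n(\vartheta_0)=0$ exactly. Therefore

$$\Phi_n^\circ(\vartheta_0)=O_p(\sqrt{d/n}). \tag{8}$$

*Step 2: The limit of the moments.* Suppose first that $d\to\infty$. Then $P_{c_2}$ concentrates at $m_2(c_2)$. A Taylor expansion in $s_1$, with remainder $O(d^{-1/2})$, shows that $\bar\Phi_{n,AO}$ converges in probability to $\rho_{c_1}\mathbb E[\partial_{s_1}G(m_1(c_1),m_2(c_2);\vartheta)]$.

Suppose next that $d$ is fixed. By (P), the limit is $d\,\mathbb E[(S_1-m^*)I_1I_2G(S_1,S_2;\vartheta)]$. Here $(S_1,I_1)$ and $(S_2,I_2)$ come from the Poisson laws of classes $c_1$ and $c_2$, independently of each other and of $\chi$, and $m^*=\mathbb E[S_1\mid I_1=1]$. For smooth $\phi$,

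$$\mathbb E[(S_1-m^*)I_1\phi(S_1)]=\int_0^1\phi'(s)\,\mathbb E[(S_1-m^*)I_1\mathbf 1\{S_1>s\}]\,ds.$$

The weight on $\phi'$ is nonnegative and vanishes outside $J$. It has positive integral, because $S_1$ is nondegenerate given $I_1=1$.

In both cases, the limit integrates $\partial_{s_1}G$ against a positive measure. Differentiating (7) and writing $r=g/\gamma$, it equals

$$\Phi_{AO}(\vartheta)=\sigma\gamma\int\big\{p-(p+r-1)e^\delta\big\}\,d\Pi_{AO}. \tag{9}$$

The finite positive measure $\Pi_{AO}$ on $(\chi,s_1,s_2)$ does not depend on $\vartheta$. Its $\chi$-marginal is equivalent to the law of $\chi$ restricted to $\{\mathbf 1_i=1\}$. Under it, $s_t=m_t(c_t)$ if $d\to\infty$, and $s_1,s_2\in J$ if $d$ is fixed.

The derivatives of $\bar\Phi_n$ in $\vartheta$ are bounded, as is seen by subtracting $G_i(m^*_{c_1},s;\vartheta)$ inside the expectation. Hence $\bar\Phi_n$, and so $\Phi_n^\circ$, converge to $\Phi$ uniformly, together with their Jacobians.

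*Step 3: The limit has a unique and regular zero.* Suppose $\Phi(\vartheta)=0$ with $\vartheta\in\Theta$. Call a cell *diagonal* if its two lags are equal. By Assumption 2(ii), in a diagonal cell $\Pi_{AO}$ gives positive mass to the interior of $O$, for every $O$.

If $r\le0$, the integrand in (9) is positive, which is impossible. So $r>0$, and (9) gives

$$\int p(1-re^\delta)\,d\Pi_{AO}=(r-1)\int(1-p)e^\delta\,d\Pi_{AO}. \tag{10}$$

Suppose $r>1$. In each diagonal cell, choose an orthant on which $\sigma\Delta X'(b-\beta)\ge0$. By (10), $\delta<-\log r$ on a set of positive measure. So, for some possible value $t_A$ of $s_2-s_1$,

$$\sigma[h_A-h_A^0+(g-\gamma)t_A]<-\log r.$$

Average this over the cells with lags $(1,1)$, average it over those with lags $(0,0)$, and add. The intercepts cancel, which leaves

$$(g-\gamma)(\bar t_{11}-\bar t_{00})<-2\log r.$$

By Assumption 4(iii), $|\bar t_{11}-\bar t_{00}|\le2/\bar\gamma$: the difference equals $\kappa$ if $d\to\infty$, and each $|t_A|\le1/\bar\gamma$ if $d$ is fixed. Hence $|\log r|<|g-\gamma|/\bar\gamma$. But $g$ and $\gamma$ have the same sign and are at most $\bar\gamma$ in absolute value, so the mean value theorem gives $|\log r|\ge|g-\gamma|/\bar\gamma$. This is a contradiction. If $r<1$, the opposite orthants reverse the two displayed inequalities and lead to the same contradiction.

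Thus $r=1$, and $\int p(1-e^\delta)\,d\Pi_{AO}=0$. In a diagonal cell, the two opposite orthants give $\sigma(h_A-h_A^0)\le0$ and $\sigma(h_A-h_A^0)\ge0$, so $h_A=h_A^0$. If $b\ne\beta$, then $\delta\ge0$ on the first orthant and $\delta>0$ on its interior, which is impossible. So $b=\beta$. In every other cell $\delta$ is now constant, hence zero. This proves $\vartheta=\vartheta_0$.

Let $\Gamma$ be the Jacobian of $\Phi$ at $\vartheta_0$. Suppose it annihilates a direction $(\dot b,\dot g,\dot h)$ tangent to $\Theta$. With $\dot r=\dot g/\gamma$, differentiation of (9) gives

$$\int p(\dot r+\dot\delta)\,d\Pi_{AO}=-\dot r\int(1-p)\,d\Pi_{AO}.$$

If $\dot r\ne0$, change signs so that $\dot r>0$. Then $\dot\delta<-\dot r$ on a set of positive measure, and the same averaging gives $\dot g(\bar t_{11}-\bar t_{00})<-2\dot r$. This contradicts $|\gamma|\le\bar\gamma$. So $\dot r=0$, and the orthant argument gives $\dot b=0$ and $\dot h=0$ as before. Hence $\Gamma$ has full column rank.

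*Step 4: The estimated weights.* I show that the set of cells is recovered with probability tending to one, and that

$$\sup_\Theta\|\Phi_n-\Phi_n^\circ\|=O_p(\sqrt{d/n}). \tag{11}$$

Put $L^\circ_{itc}=I_{it}\mathbf 1\{c_{it}=c\}$.

Consider the rounded weights. Since $d/\log n\to\infty$, Bernstein's inequality and a union bound give $\max_i|U_{it}^{(r)}-\pi_t(c_{it})^r|\to_p0$. The estimated atoms are consistent, so $L=L^\circ$ for all agents with probability tending to one. By Lemma 2, $\hat m_c-m_c^*=O_p((nd)^{-1/2})$. Both claims follow, and (11) holds for the Jacobians too.

Consider now the unrounded weights. Let $\pi_{tn}$ be $\pi_t$ computed from $\nu_{tn}$, and let $E_{it}^{(r)}=U^{(r)}_{it}-I_{it}\pi_{tn}(c_{it})^r$. Under the Poisson law in (P), $M_{it}^{11}$ is binomial given $(N_{it},N^1_{it})$. Then $E_{it}^{(r)}$ is a centered U-statistic with variance at most $CI_{it}/N^1_{it}$. So, for any function $\phi$ of $(N_{it},N_{it}^1)$ that is bounded by one,

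$$\big|\mathbb E[\phi E^{(r)}_{it}\mid\mathcal G_t]\big|\le Cd^2/n,\qquad\mathbb E[(E_{it}^{(r)})^2\mid\mathcal G_t]\le C/d. \tag{12}$$

By (12) and Lemma 2, the sample moments of Section 5.1 are within $O_p((nd)^{-1/2})$ of the moments of the measure with atoms $\pi_{tn}(c)$ and masses $n^{-1}\sum_iL^\circ_{itc}$. These atoms have distinct limits and these masses have positive limits. The estimated atoms are therefore within $O_p((nd)^{-1/2})$ of the $\pi_{tn}(c)$.

Let $L^*$ be the weights built from the atoms $\pi_{tn}(c)$. Then $\max|L-L^*|=O_p((nd)^{-1/2})$. The difference $L^*_{itc}-L^\circ_{itc}$ is a linear combination of the $E_{it}^{(r)}$ with bounded $\mathcal G_t$-measurable coefficients, so it satisfies (12). Splitting $L=L^\circ+(L^*-L^\circ)+(L-L^*)$ in $n^{-1}\sum_iL_{i1c}(S_{i1}-m_c^*)$ and using Lemma 2 gives $\hat m_c-m_c^*=O_p((nd)^{-1/2})$. Replacing $(L,\hat m)$ by $(L^*,m^*)$ thus changes (4) by $O_p(d(nd)^{-1/2})=O_p(\sqrt{d/n})$, uniformly on $\Theta$.

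It remains to replace $L^*$ by $L^\circ$. Keeping only the wave subscript, write

$$L_1^*L_2^*-L_1^\circ L_2^\circ=L_1^*(L_2^*-L_2^\circ)+(L_1^*-L_1^\circ)L_2^\circ.$$

For the first term, condition on $\mathcal G_2$. By (12) and Lemma 2, its contribution to (4) has mean $O(d^3/n)$ and variance $O(d/n)$.

For the second term, apply Lemma 4 with $\sqrt d(S_{i1}-m^*_{c_1})(L_1^*-L_1^\circ)$ in place of $e_i$. By (12), this weight has bounded second moment, and the centering term contributes $O(d^3/n)$ to (4).

Since $d=O(\log^2n)$, both contributions have expected absolute value $O(\sqrt{d/n})$. The same holds for their derivatives in $\vartheta$, so Sobolev's inequality gives (11). Without the factor $d(S_{i1}-\hat m_{c_1})$, the same argument gives $n^{-1}\sum_i(L_1L_2-L_1^\circ L_2^\circ)=O_p(n^{-1/2})$. The oracle average has a positive limit for a cell and is zero for any other pair of classes. The set of cells is therefore recovered.

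*Step 5: Part (a).* By (8), (11), and the definition of $\hat\vartheta$, we have $\Phi^\circ_n(\hat\vartheta)=O_p(\sqrt{d/n})$. Steps 2 and 3 and the compactness of $\Theta$ give $\hat\vartheta\to_p\vartheta_0$. Then

$$\Phi_n^\circ(\hat\vartheta)-\Phi_n^\circ(\vartheta_0)=(\Gamma+o_p(1))(\hat\vartheta-\vartheta_0),$$

and the full rank of $\Gamma$ gives the rate.

*Step 6: Part (b).* Let $\psi_i$ now be the vector of all the terms $\psi_i(\vartheta_0)$. Let $\psi_i^\circ$ be its value on the limit path of Lemma 3(b), with shares $m_t$. Both are bounded, and $\psi_i-\psi^\circ_i\to_p0$. With probability tending to one,

$$\sqrt{n/d}\,\Phi_n(\vartheta_0)=n^{-1/2}\sum_ie_i(\psi_i-\bar\psi_{c_{i1}}),$$

where $\bar\psi_c$ is the sample mean in class $c$. By Lemma 2, the sum of the $e_i$ over a class is $O_p(\sqrt n)$. So $\bar\psi_c$ may be replaced by its limit $\mathbb E[\psi^\circ\mid c_1=c]$.

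Next I show that $n^{-1/2}\sum_ie_i(\psi_i-\psi_i^\circ)\to_p0$. Take one component, write $m=m_2(c_2)$, and split the sum into three parts.

- The first part is $n^{-1/2}\sum_ie_i\{\psi_i-\psi_i^\circ-\mathbb E[\psi_i-\psi_i^\circ\mid\mathcal G_2]\}$. By Lemma 2, its variance is at most $2\mathbb E[e_i^2(\psi_i-\psi_i^\circ)^2]\to0$.
- The second is $n^{-1/2}\sum_ie_i\int\{T_i(s)-T_i(m)\}P_{c_2}(ds)$. At $\vartheta_0$ the centering in $W$ is zero, so this equals $\int\{W(s)-W(m)\}P_{c_2}(ds)$. It is bounded by $\|W'\|_{L^2}\int|s-m|^{1/2}P_{c_2}(ds)=o_p(1)$.
- The third is $n^{-1/2}\sum_ie_i\{T_i(m)-\mathbb E[\psi_i^\circ\mid\mathcal G_2]\}$. Given $\mathcal G_1$ and $D_1$, the terms in braces are independent. Their means are $G_i(S_{i1},m;\vartheta_0)-G_i(m_1(c_1),m;\vartheta_0)=0$, and their second moments are at most $C|S_{i1}-m_1(c_{i1})|$. The variance of this part therefore tends to zero.

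What remains is $n^{-1/2}\sum_ie_i(\psi_i^\circ-\mathbb E[\psi^\circ_i\mid c_{i1}])$. Condition on the first-wave classes and on $D_1$. The $e_i$ are then fixed, and the other factors are independent, bounded, and centered. By Lemma 2, $n^{-1}\sum_i\mathbf 1\{c_{i1}=c\}e_i^2\to_p\mathbb P(c_1=c)\rho_c$, and $n^{-2}\sum_ie_i^4\to_p0$. Lyapunov's theorem gives the limit $\mathcal N(0,V)$, with

$$V=\mathbb E[\rho_{c_1}\operatorname{Var}(\psi^\circ\mid c_1)].$$

The first-order condition for $\hat\vartheta$ gives

$$\sqrt{n/d}\,(\hat\vartheta-\vartheta_0)=-(\Gamma'\Gamma)^{-1}\Gamma'\sqrt{n/d}\,\Phi_n(\vartheta_0)+o_p(1),$$

which proves the normal limit. In $\hat V$, the fourth-moment bound on $e_i$ allows $(\hat m,\psi_i(\hat\vartheta))$ to be replaced by $(m^*,\psi_i^\circ)$ at a cost of $o_p(1)$. The law of large numbers, under the same conditioning, then gives $\hat V\to_pV$. ∎

### A.4 Proof of Theorem 3

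A *path* is a possible value of $(y_0,\omega_1,y_1,\dots,\omega_T,y_T)$. There are finitely many. In Steps 1 and 2, the shares are held at $S_t=m_t(c_t)$, with $m_t$ taken from the given structure.

*Step 1: Feedback can offset any small change in the path law.* Tilt the law of $(y_0,\omega_1,\mu)$, or the transition probabilities of $\omega_t$ after one history, by a factor proportional to $e^{xa}$. Here $x$ is a scalar and $a$ is a bounded function of the new state and $\mu$, and also of $y_0$ when $t=1$. I claim that the derivatives of the path law at $x=0$ span all vectors that sum to zero.

Let $\phi$ be a function of the path that is orthogonal to all these derivatives. Then, for $t\ge2$ and almost every $\mu$, the mean of $\phi$ given the history, $\omega_t$, and $\mu$ does not depend on $\omega_t$. Also, $\mathbb E[\phi\mid y_0,\omega_1,\mu]$ is constant.

At $t=T$, fix the history and let $u(\omega)$ be the index in state $\omega$. The conditional mean is

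$$\phi(\omega,0)+\{\phi(\omega,1)-\phi(\omega,0)\}F(u(\omega)+\mu).$$

By Assumption 5(iii), every $\omega$ has a companion $\omega'$ with $u(\omega')\ne u(\omega)$. A nontrivial combination of $1$, $F(u(\omega)+\mu)$, and $F(u(\omega')+\mu)$ has at most two zeros, because its numerator is a nonzero polynomial of degree at most two in $e^\mu$. By Assumption 5(ii), $\phi(\omega,1)=\phi(\omega,0)$ for every $\omega$, and this value does not depend on $\omega$.

Thus $\phi$ does not depend on $(\omega_T,y_T)$. Backward induction shows that it depends only on $(y_0,\omega_1,y_1)$. The condition at $t=1$ then makes it constant. This proves the claim.

*Step 2: The alternative structures.* Choose finitely many tilts whose derivatives form a basis. The path law is smooth in their coefficients and in $\theta'$. By the implicit function theorem, there are tilt coefficients, smooth in $\theta'$ and zero at $\theta$, that keep the path law unchanged. This defines the structure at $\theta'$. Tilting preserves supports. By induction on $t$, the new structure has the same limit shares $m_t$.

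*Step 3: The divergence.* The likelihood of the data is a product of link terms, which are the same in all these structures, and of one term for each agent, in which $\mu_i$ is integrated out. Reveal the data in temporal order. Given the past, the agents' next states, or next outcomes, are therefore independent. The probabilities for agent $i$ are a function $q_{\theta'}(\cdot\mid\text{own history},s)$ of the vector $s$ of her shares so far.

This function is smooth in $(\theta',s)$. On its support it is bounded away from zero, for $\theta'$ near $\theta$ and shares in $[0,1]$. The difference $q_{\theta'}-q_\theta$ vanishes when $\theta'=\theta$. By Step 2, it also vanishes when every $s_t=m_t(c_t)$. Bounding the mixed derivatives gives

$$|q_{\theta'}-q_\theta|\le C\|\theta'-\theta\|\sum_t|s_t-m_t(c_t)|.$$

Use the chain rule for the Kullback–Leibler divergence, and bound each conditional divergence by the chi-squared divergence. By Lemma 3(b),

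$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le C\|\theta'-\theta\|^2\sum_{i,t}\mathbb E_\theta[(S_{it}-m_t(c_{it}))^2]\le C\,\frac nd\,\|\theta'-\theta\|^2.$$

The constant in Lemma 3(b) depends only on $T$, the $f_t$, the number of types, and a bound on $|\gamma|$. The same argument therefore bounds the reverse divergence. This proves (a).

For (b), move the chosen coefficient by $2\epsilon\sqrt{d/n}$. Take $\epsilon$ so small that $\theta'$ stays in the neighborhood and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. No estimate is at distance less than $\epsilon\sqrt{d/n}$ from both values, so the two error probabilities sum to at least $1/2$.

For (c), if $\gamma=\gamma'=0$, neither $q_\theta$ nor $q_{\theta'}$ depends on $s$. They agree at $s_t=m_t(c_t)$, so they agree everywhere. ∎

### A.5 Proof of Corollary 1

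If $\gamma=0$, Theorem 3(c) rules out consistency. If $d/n$ stays away from zero along a subsequence, Theorem 3(a) and Pinsker's inequality rule it out, using a fixed nearby $\theta'$.

Otherwise, the nearby structures satisfy the conditions of Theorem 2. They have the same supports and the same diverging-degree law of paths, and for fixed $d$ the finitely many values $\pi_t(c)$ vary continuously with $\theta'$. So $\hat\theta$ is consistent under each of them.

For uniformity, use the inequality

$$\mathbb P_{\theta'}(E)\le\frac{\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)+\log2}{\log(1/\mathbb P_\theta(E))}$$

with $E=\{\|\hat\theta-\theta\|>x\sqrt{d/n}\}$ and $x$ large. The divergence is bounded when $\|\theta'-\theta\|=O(\sqrt{d/n})$, so Theorem 2(a) holds uniformly over these structures. Theorem 3(b) shows that the rate cannot be improved. ∎
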